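# Estimation by Sums of Decision Trees: How Many Trees Does a Forest Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dyadic CART and the Optimal Regression Tree fit one decision tree, whereas boosting, random forests and BART fit a sum of several. We study how the number $t$ of trees governs the size and risk of such a sum on the lattice $[n]^d$.

For $k\le n$, the worst combination of $k$ rectangles needs $k^{\Gamma_{d,t}}$ leaves, up to logarithmic factors. The exponent $\Gamma_{d,t}$ solves a covering problem for the simplex and decreases from $d$ to $1$ as $t$ grows. It acts as an effective dimension: for $d=2,3$ and fixed noise level, the penalized least squares forest has worst case risk $N^{-2/(2+\Gamma_{d,t})}$ over a Hardy–Krause ball, up to logarithmic factors, where $N=n^d$.

For signals that are constant on the $k$ blocks of a rectangular partition, one tree is known to suffice when $d\le2$. For $d\ge3$ we show that no fixed number of trees achieves size $k^{1+o(1)}$. For small $\varepsilon$, size $k^{1+\varepsilon}$ is achievable with $(1/\varepsilon)^{\Theta(d)}$ trees and no fewer. For large $d$, any fixed power of $k$ requires $2^{\Theta(d)}$ trees. The size lower bounds allow arbitrary real leaf values and persist under approximation.

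## 1. Introduction

Donoho (1997) introduced Dyadic CART, which minimizes a penalized sum of squares over dyadic decision trees. Chatterjee and Goswami (2021) studied it together with the Optimal Regression Tree (ORT), which minimizes over all decision trees. Their oracle inequality turns a risk bound into a question of geometry: how many leaves does a tree need to represent the truth?

For a signal with $k$ rectangular pieces in the plane, $2k$ leaves suffice (Berman, DasGupta and Muthukrishnan, 2002). ORT therefore attains the near minimax rate $k\log N/N$. In three dimensions, order $k^{4/3}$ leaves may be needed (Hershberger, Suri and Tóth, 2005).

The usual remedy for the limitations of one tree is to add several. With no limit on their number, each rectangle can have its own tree and the obstruction disappears. In practice, however, the number of trees is a tuning parameter. This article quantifies what each value of that parameter achieves, for three classes of signals.

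- **Sums of rectangles.** We find the exact size exponent $\Gamma_{d,t}$ for every $d$ and $t$ (Theorem 3.1). Nearly linear size takes order $(\log k/\log\log k)^{d-1}$ trees.
- **Bounded Hardy–Krause variation.** The same exponent replaces the dimension in the rate of convergence (Theorem 4.1). In the plane, the rate of the penalized least squares forest with $t$ trees is $N^{-2t/(3t+1)}$, up to logarithms. The product of the coordinates is already a worst case.
- **Piecewise constant signals.** Once $d\ge3$, disjointness of the rectangles no longer removes the need for many trees (Theorems 5.1 and 5.2). Here we determine the logarithm of the required number of trees up to a constant factor, but not the exact size exponent.

### 1.1. Problem setting and definitions

Let $d\ge2$, $n\ge2$, $L_{d,n}=[n]^d$ and $N=n^d$. We observe $y=\theta^*+\sigma Z$, where $Z$ has independent standard Gaussian entries. Write
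$$\operatorname{err}(f,\theta)=\frac1N\|f-\theta\|^2,\qquad \operatorname{MSE}(\hat\theta,\theta^*)=\mathbb E\operatorname{err}(\hat\theta,\theta^*).$$

A *rectangle* is a product of discrete intervals. A *tree* is a partition of $L_{d,n}$ obtained by repeatedly cutting a rectangle in two along one coordinate. Its blocks are its *leaves*.

A *$t$-forest* $F$ is a list of between $1$ and $t$ trees. Its size $|F|$ is the total number of leaves, and $S(F)$ is the linear span of the indicators of all its leaves. We use three measures of complexity:

- $k_t(\theta)$ is the least size of a $t$-forest $F$ with $\theta\in S(F)$.
- $k_{\rm all}(\theta)$ is the least size of a rectangular partition on whose blocks $\theta$ is constant.
- $k_{\rm sum}(\theta)$ is the least number of rectangles, possibly overlapping, such that $\theta$ is a linear combination of their indicators.

Thus $k_1$ is the tree complexity of Chatterjee and Goswami, and $k_{\rm sum}\le k_{\rm all}$. For $\theta\neq0$, the number $k_{\rm sum}(\theta)$ is within a factor $2d+1$ of $\min_t k_t(\theta)$.

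For a vector $a$ with nonnegative entries, $|a|$ is their sum. Inequalities between vectors are coordinatewise. The positive constants $c_d,C_d$ depend only on $d$. We abbreviate
$$\mathsf L(x)=(\log 3x)^{C_d},$$
where the exponent may change between occurrences. It never depends on $t$.

### 1.2. Description of the estimator

Let $P_F$ be the orthogonal projection onto $S(F)$. The *Optimal Regression Forest* (ORF) with $t$ trees is
$$\hat\theta_{t,\lambda}=P_{\hat F}\,y,\qquad \hat F\in\operatorname*{argmin}_{t\text{-forests }F}\big(\|y-P_Fy\|^2+\lambda|F|\big).$$
For $t=1$ this is ORT. We use ORF as a benchmark for perfect optimization, and do not claim that it is efficiently computable for $t\ge2$.

### 1.3. The main question

**Q:** *How do the size and risk of the best forest depend on its number of trees, and how many trees make them nearly optimal?*

Let $\Delta=\{\alpha\in[0,\infty)^d:|\alpha|=1\}$. Define
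$$\Gamma_{d,t}=\min\Big\{\max_{i\le t}|c^i|\ :\ c^1,\dots,c^t\in[0,\infty)^d,\ \text{every }\alpha\in\Delta\text{ satisfies }\alpha\le c^i\text{ for some }i\Big\}.$$
The minimum exists by compactness.

**Lemma 1.1.** *We have $1+t^{-1/(d-1)}\le\Gamma_{d,t}\le d$. If $m\ge1$ is an integer and $t\ge\binom{m+d-2}{d-1}$, then $\Gamma_{d,t}\le1+(d-1)/m$. In particular,*
$$\Gamma_{d,1}=d,\qquad \Gamma_{2,t}=1+\frac1t,\qquad \Gamma_{d,t}\le 1+C_d\,t^{-1/(d-1)}.$$
*For each $\varepsilon>0$, some $t\le(e+e/\varepsilon)^{d-1}$ satisfies $\Gamma_{d,t}\le1+\varepsilon$.*

### 1.4. Closely related works

The case $t=1$ belongs to the theory of binary space partitions. For partitions into $k$ rectangles, Hershberger, Suri and Tóth (2005) prove the upper bound $O(k^{(d+1)/3})$, which is sharp for $d=3$. Tan, Agarwal and Yu (2021) show that single trees suffer from the curse of dimensionality even on additive models.

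Komusiewicz et al. (2023) compare voting ensembles with single trees. Akutsu, Melkman and Takasu (2023) trade the number of trees against their size for the Boolean majority function. We are not aware of an earlier sharp trade-off for real sums of trees in fixed dimension, or of a superlinear lower bound for rectangular partitions that holds for every fixed number of trees.

Several ingredients of our proofs come from elsewhere.

- The upper bound uses the range tree of Bentley (1980). Covering a simplex of resolutions is the idea behind sparse grids and the combination technique (Griebel, Schneider and Zenger, 1992).
- Three interlocking families of rods appear in the lower bounds of Paterson and Yao (1992) and Hershberger, Suri and Tóth (2005). We nest this configuration within itself in the same three coordinates.
- The pointer construction in Section 7.8 adapts those of Göös, Pitassi and Watson (2015) and Ambainis et al. (2016).
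- Lemma 7.5 is a form of the product theorem of Nisan, Rudich and Saks (1999).

## 2. Oracle risk bounds for ORF

The risk of ORF is controlled by $k_t$ from both sides. Part (a) adapts the union of subspaces argument of Chatterjee and Goswami (2021).

**Theorem 2.1.**

*(a) If $\lambda\ge128\sigma^2\log N$, then for every $\theta^*$,*
$$\mathbb E\big[\|\hat\theta_{t,\lambda}-\theta^*\|^2+\lambda|\hat F|\big]\le\inf_f\big[3\|f-\theta^*\|^2+2\lambda k_t(f)\big].$$

*(b) For every $\theta$ and every choice of $\lambda\ge0$, even one depending on the data and the truth,*
$$\sup_{\mu>0}\operatorname{MSE}(\hat\theta_{t,\lambda},\mu\theta)\ge\frac{\sigma^2k_t(\theta)}{tN}.$$

## 3. Results for sums of rectangles

**Theorem 3.1.** *Let $1\le k\le n$.*

*(a) If $k_{\rm sum}(\theta)\le k$, then $k_t(\theta)\le k^{\Gamma_{d,t}}\,\mathsf L(k)$ for every $t$.*

*(b) There is a $[0,1]$-valued $\theta$ with $k_{\rm sum}(\theta)\le k$ such that, for every $t$ and $f$,*
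$$k_t(f)\le k^{\Gamma_{d,t}}/\mathsf L(k)\quad\Longrightarrow\quad\operatorname{err}(f,\theta)\ge1/\mathsf L(k).$$

Fix $t$ and take $\lambda=128\sigma^2\log N$. By Theorem 2.1, the worst case MSE of ORF over $\{k_{\rm sum}\le k\}$ is then $\sigma^2k^{\Gamma_{d,t}}/N$ up to logarithmic factors. No other tuning improves this exponent.

By Lemma 1.1, the worst case size is $k(\log k)^{O(1)}$ if and only if $t=\Omega\big((\log k/\log\log k)^{d-1}\big)$.

**Remark 3.1.** Part (b) does not refer to any algorithm. It applies to $t$ rounds of boosting, to a random forest with $t$ trees, and to a single posterior draw from BART. Below the stated size, their error stays bounded away from zero however large $N$ is.

## 4. Results for bounded Hardy–Krause variation

Let $\mathcal H$ be the set of arrays $\theta(x)=\sum_{p\le x}w_p$ with $\sum_{p\in L_{d,n}}|w_p|\le1$. This is a Hardy–Krause ball, on which variation denoising attains the rate $N^{-2/3}$ up to logarithms (Fang, Guntuboyina and Sen, 2021). It contains
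$$\theta^\times(x)=\prod_{j=1}^d\frac{x_j}{n}.$$

**Theorem 4.1.** *Write $\Gamma=\Gamma_{d,t}$, and let $1\le k\le n$.*

*(a) For every $\theta\in\mathcal H$ there is an $f$ with $k_t(f)\le k^\Gamma\mathsf L(k)$ and $\|f-\theta\|_\infty\le\mathsf L(k)/k$.*

*(b) If $k_t(f)\le k^\Gamma/\mathsf L(n)$, then $\operatorname{err}(f,\theta^\times)\ge k^{-2}/\mathsf L(n)$.*

*(c) Suppose $\lambda\ge128\sigma^2\log N$, $1\le N/\lambda\le n^3$ and $n\ge n_0(d,t)$. Then*
$$\frac{(\lambda/N)^{2/(2+\Gamma)}}{\mathsf L(n)}\le\operatorname{MSE}(\hat\theta_{t,\lambda},\theta^\times)\le\sup_{\theta^*\in\mathcal H}\operatorname{MSE}(\hat\theta_{t,\lambda},\theta^*)\le\mathsf L(n)\,(\lambda/N)^{2/(2+\Gamma)}.$$

For $d=2,3$, fixed $\sigma$ and $\lambda=128\sigma^2\log N$, the conditions of (c) hold for all large $n$. In the plane, one, two and three trees give the rates $N^{-1/2}$, $N^{-4/7}$ and $N^{-3/5}$.

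For $d\ge4$, the condition $N/\lambda\le n^3$ is a real restriction. It asks the lattice to be fine relative to the noise, as in a finely binned white noise model.

## 5. Results for piecewise constant signals

We now turn to the class $\{k_{\rm all}\le k\}$ studied by Chatterjee and Goswami. Its minimax risk is at most of order $\sigma^2k\log N/N$.

**Theorem 5.1.** *Let $d\ge3$, $b=\lfloor d/3\rfloor$, $t\ge1$ and $1\le k\le n$. There is a $[0,1]$-valued $\theta$ with $k_{\rm all}(\theta)\le k$ such that*
$$k_t(f)\le k^{1+2^{-12}t^{-2/b}}/\mathsf L(k)\quad\Longrightarrow\quad\operatorname{err}(f,\theta)\ge c_d/t.$$

In high dimensions the exponent is large, even with very many trees.

**Theorem 5.2.** *Let $b\ge p\ge2$ be integers with $bp^2\le d$. Let $t\le2^{b-2}$ and $1\le k\le n$. There is a $[0,1]$-valued $\theta$ with $k_{\rm all}(\theta)\le k$ such that*
$$k_t(f)\le k^{p/384}/\mathsf L(k)\quad\Longrightarrow\quad\operatorname{err}(f,\theta)\ge c_d.$$

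Disjointness does save one dimension in the upper bound.

**Proposition 5.3.** *If $d\ge3$, $k_{\rm all}(\theta)\le k$ and $t\ge m^{d-2}$ for an integer $m\ge1$, then $k_t(\theta)\le k^{1+(d-2)/m}\,\mathsf L(k)$.*

Let $t_d(\varepsilon)$ be the least $t$ for which $k_t(\theta)\le k^{1+\varepsilon+o(1)}$ as $k\to\infty$, uniformly over $n$ and over $\theta$ with $k_{\rm all}(\theta)\le k$.

**Corollary 5.4.**

*(a) For $d\ge3$ and $0<\varepsilon\le2^{-24}$, we have $\varepsilon^{-d/20}\le t_d(\varepsilon)\le\varepsilon^{-2d}$.*

*(b) For each fixed $\varepsilon>0$, however large, $t_d(\varepsilon)=2^{\Theta(d)}$ as $d\to\infty$.*

*(c) For fixed $d\ge3$, worst case size $k(\log k)^{O(1)}$ requires $\Omega\big((\log k/\log\log k)^{\lfloor d/3\rfloor/2}\big)$ trees. It is achieved with $O\big((\log k/\log\log k)^{d-2}\big)$ trees.*

*Proof.* Theorem 3.1(a) and Lemma 1.1 give $t_d(\varepsilon)\le(e+e/\varepsilon)^{d-1}$. Theorem 5.1 gives $t_d(\varepsilon)\ge(2^{12}\varepsilon)^{-b/2}$, where $b=\lfloor d/3\rfloor\ge d/5$. This proves (a).

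For (b), apply Theorem 5.2 with $p=\lfloor384(1+\varepsilon)\rfloor+1$ and $b=\lfloor d/p^2\rfloor$, which is allowed once $d\ge p^3$. Part (c) follows from Theorem 5.1 and Proposition 5.3. ∎

By Theorem 2.1(b), these size bounds also give risk bounds. In particular, for fixed $d\ge3$ and $t$, no tuning of ORF attains the rate $\sigma^2k_{\rm all}(\theta^*)(\log N)^{O(1)}/N$ at all signals.

## 6. Concluding remarks

- The size lower bounds hold for every forest, while the risk lower bounds concern ORF. A method that ties many leaf values together can avoid the variance of the extra leaves, but it cannot avoid the leaves.
- The exact size exponent for rectangular partitions remains open. For $d=3$ we have placed it between $1+2^{-12}t^{-2}$ and $1+t^{-1}$.
- It would be useful to know whether boosting attains the exponent $\Gamma_{d,t}$.

## 7. Proofs

### 7.1. Proof of Lemma 1.1

The points of $\Delta$ lying below $c$ are contained in $c-(|c|-1)\Delta$. Comparing $(d-1)$-dimensional volumes gives $t(\Gamma_{d,t}-1)^{d-1}\ge1$. A single vector dominates $\Delta$ exactly when all its entries are at least $1$, so $\Gamma_{d,1}=d$.

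Given $\alpha\in\Delta$, put $v_j=\max(\lceil m\alpha_j\rceil-1,0)$. Then $|v|\le m-1$ and $\alpha\le(v+\mathbf 1)/m$. Increase entries of $v$ until $|v|=m-1$. There are $\binom{m+d-2}{d-1}$ such integer vectors, and each has $|(v+\mathbf 1)/m|=1+(d-1)/m$.

For $m=\lceil(d-1)/\varepsilon\rceil$, the binomial coefficient is at most $(e+e/\varepsilon)^{d-1}$. The remaining claims follow. ∎

### 7.2. Proof of Theorem 2.1

(a) Fix $f$. Let $W_F$ be the squared norm of the projection of $Z$ onto $S(F)+\mathbb Rf$. Optimality of $\hat F$ gives
$$\|\hat\theta-\theta^*\|^2+\lambda|\hat F|\le\|f-\theta^*\|^2+\lambda k_t(f)+2\sigma\langle Z,\hat\theta-f\rangle.$$
The last term is at most $4\sigma^2W_{\hat F}+\frac12\|\hat\theta-\theta^*\|^2+\frac12\|f-\theta^*\|^2$. Hence
$$\|\hat\theta-\theta^*\|^2+\lambda|\hat F|\le3\|f-\theta^*\|^2+2\lambda k_t(f)+\max_F\big(8\sigma^2W_F-\lambda|F|\big).$$

There are at most $N^2$ rectangles, so forests of size $K$ produce at most $N^{2K}$ spaces. Each satisfies $\mathbb Ee^{W_F/4}\le2^{(K+1)/2}\le2^K$. By Jensen's inequality, the expected maximum is at most
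$$32\sigma^2\log\sum_{K\ge1}\big(2N^2e^{-\lambda/(32\sigma^2)}\big)^K\le0.$$

(b) Let $F_0$ attain $k_t(\theta)$, and let the truth be $\mu\theta$. Choose $\delta>0$ such that each of the finitely many spaces $S(F)$ not containing $\theta$ is at distance at least $\delta$ from it.

If $\theta\notin S(\hat F)$, the squared loss is at least $\mu^2\delta^2$. Otherwise the loss is $\sigma^2\|P_{\hat F}Z\|^2$ and $|\hat F|\ge|F_0|$. Optimality then forces $\|P_{\hat F}Z\|\ge\|P_{F_0}Z\|$.

So for every $\lambda\ge0$ the loss is at least $\min(\mu^2\delta^2,\sigma^2\|P_{F_0}Z\|^2)$. As $\mu\to\infty$, the expectation of this minimum tends to $\sigma^2\dim S(F_0)$. The largest tree of $F_0$ shows that $\dim S(F_0)\ge|F_0|/t$. ∎

### 7.3. Proofs of Theorems 3.1(a) and 4.1(a)

Take a list $G_0$ of $2^\ell$ points of $\{0,\dots,n\}^d$, with repetitions allowed.

Let $G$ be a sublist whose size is a power of two, and let $j$ be a coordinate. Sort $G$ by coordinate $j$, breaking ties by index. For $0\le s\le\log_2|G|$, divide it into $2^s$ consecutive equal *parts of level $s$*.

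For a part $H$, let $\mu(H)$ be its least $j$th coordinate, and put
$$I_j(H)=\big(\mu(H^+),\mu(H)\big].$$
Here $H^+$ is the part one level up that contains $H$. At level $0$ we set $\mu(H^+)=0$. These intervals may be empty, and they have three properties.

1. For $p\in G$, the intervals of the parts containing $p$ partition $(0,p_j]$.
2. Intervals of the same level are disjoint.
3. The intervals of levels at most $s$ have at most $2^s$ distinct nonzero endpoints in total.

Let $a$ be a nonnegative integer vector with $|a|\le\ell$. A *chain of shape $a$* is a sequence $G_0\supseteq G_1\supseteq\dots\supseteq G_d$ in which $G_j$ is a part of $G_{j-1}$ of level $a_j$ for coordinate $j$. Its *box* is $\prod_jI_j(G_j)$. Note that $|G_d|=2^{\ell-|a|}$.

By property 2, distinct chains of the same shape have disjoint boxes. Let $B_a(p)$ be the box of the chain of shape $a$ with $p\in G_d$. Applying property 1 to one coordinate after another gives
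$$\mathbf 1\{x\le p\}=\sum_{|a|\le\ell}\mathbf 1_{B_a(p)}(x).\tag{1}$$

**Lemma 7.1.** *For each integer $s\ge1$ there is a $t$-forest of size at most $C_d(s+1)^{C_d}2^{s\Gamma_{d,t}}$ whose space contains the indicators of all boxes with $|a|\le s$.*

*Proof.* Given $c\in[0,\infty)^d$, we build one tree in $d$ stages, cutting only coordinate $j$ at stage $j$. We maintain the following invariant. After stage $j$, for every partial chain $(G_1,\dots,G_j)$ with levels $a_i\le c_i$, each cell is either inside or disjoint from $\prod_{i\le j}I_i(G_i)\times[n]^{d-j}$.

Before stage $j$, a cell lies inside at most one such set for each vector of levels. So it lies inside at most $(|c|+1)^{j-1}$ of them. For each one, cut the cell at the endpoints of the intervals of all parts of $G_{j-1}$ of level at most $c_j$.

This preserves the invariant. By property 3, it divides the cell into at most $2(|c|+1)^{j-1}2^{c_j}$ cells. The final tree therefore has at most $2^d(|c|+1)^{d^2}2^{|c|}$ leaves, and every box of shape $a\le c$ is a union of leaves.

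Now let $c^1,\dots,c^t$ attain $\Gamma_{d,t}$. Every shape with $|a|\le s$ lies below some $sc^i$. There are at most $(s+1)^d$ such shapes, so at most that many of the vectors $sc^i$ are needed. Take their trees. ∎

**Proof of Theorem 3.1(a).** By inclusion–exclusion, $\theta$ is a combination of at most $2^dk$ indicators $\mathbf 1\{x\le p\}$. Pad the list of these points to length $2^\ell$, where $\ell=d+\lceil\log_2k\rceil$. Apply (1) and Lemma 7.1 with $s=\ell$. ∎

**Proof of Theorem 4.1(a).** After reflecting the lattice, $\theta(x)=\sum_pw_p\mathbf 1\{x\le p\}$. Choose $\ell$ with $2^\ell\ge2N$, and split each nonzero $w_p$ into $\lceil2^{\ell-1}|w_p|\rceil$ equal pieces. After padding with zero weights, we have a list of $2^\ell$ points, each with weight of magnitude at most $2^{1-\ell}$.

Substitute (1). The boxes of shape $a$ are disjoint, and each receives a coefficient of magnitude at most $2^{1-|a|}$. Dropping all shapes with $|a|>s$ therefore changes $\theta$ uniformly by at most
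$$\sum_{i>s}(i+1)^{d-1}2^{1-i}\le C_d(s+1)^{d-1}2^{-s}.$$
Take $s=\lceil\log_22k\rceil$ and apply Lemma 7.1. ∎

### 7.4. Tools for the lower bounds

When $n=2^L$, we identify each coordinate $x_j$ with the $L$ binary digits of $x_j-1$, most significant first. A *dyadic rectangle* of *depth* $c$ fixes the first $c_j$ bits of string $j$, for each $j$. It occupies a fraction $2^{-|c|}$ of the lattice.

A *dyadic tree* cuts only at midpoints, as in Dyadic CART. Equivalently, at each step it reads the next bit of one of the $d$ strings. We write $c(x)$ for the depth of the leaf containing $x$.

**Lemma 7.2.** *On $[2^L]^d$, every tree with $K$ leaves is refined by a dyadic tree with at most $(2L)^dK$ leaves.*

*Proof.* Partition each side of a rectangle $R$ into its maximal dyadic subintervals, of which there are at most $2L$. Let $\mathcal D(R)$ be the product partition.

If $R$ is cut into $R'$ and $R''$, then $\mathcal D(R')\cup\mathcal D(R'')$ refines $\mathcal D(R)$ in a single coordinate. Any partition of a dyadic interval into dyadic intervals arises by repeated halving, so this refinement consists of midpoint cuts. Apply this at every cut of the tree. ∎

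**Lemma 7.3.** *Let $\theta$ be an array on $[2^L]^d$, and let $n\ge2^L$. There is an array $\tilde\theta$ on $[n]^d$ with the same set of values, no larger $k_{\rm all}$ or $k_{\rm sum}$, and the following property. For every $f$ there is an $f'$ with $k_t(f')\le k_t(f)$ and $\operatorname{err}(f',\theta)\le2^d\operatorname{err}(f,\tilde\theta)$.*

*Proof.* Divide each axis into $2^L$ intervals of length at least $n2^{-L-1}$. Let $\tilde\theta$ repeat each entry of $\theta$ on the corresponding product of intervals.

Choose an independent uniform representative from each interval on each axis, and let $f'$ be the restriction of $f$ to the resulting grid. Trees restrict to trees, and the error inequality holds in expectation. ∎

The next lemma is what rules out savings from cancellation between trees.

Fix an integer $h\ge1$ and a depth vector $a$ with $a_j+h\le L$ for all $j$. Let $z_j^a(x)$ be the integer formed by bits $a_j+1,\dots,a_j+h$ of string $j$. An *$a$-fiber* is a set of $2^{dh}$ points obtained by varying these bits and fixing all others.

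We say that $\theta$ has *interaction $\kappa$* on an $a$-fiber if, on that fiber, it equals $\kappa\prod_jz_j^a$ plus a sum of functions each of which omits at least one $z_j^a$. A dyadic forest *$a$-resolves* $x$ if one of its trees has $c(x)\ge a$.

**Lemma 7.4.** *Suppose $\theta$ has interaction $\kappa$ on an $a$-fiber $\Phi$. If a dyadic forest $F$ fails to $a$-resolve a fraction $\beta$ of $\Phi$, then every $f\in S(F)$ satisfies*
$$\frac1{|\Phi|}\sum_{x\in\Phi}(f-\theta)^2(x)\ge4^{-d}\kappa^2\big(\beta^{2^d}-d2^{-h}\big).$$

*Proof.* Choose $z^0,z^1$ independently and uniformly in the fiber. Consider the $2^d$ corners $(z_1^{e_1},\dots,z_d^{e_d})$, for $e\in\{0,1\}^d$. By $d$ applications of Cauchy–Schwarz, all corners are unresolved with probability at least $\beta^{2^d}$. So with probability at least $\beta^{2^d}-d2^{-h}$, they are unresolved and distinct. Work on this event.

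A leaf containing a corner has $c_j<a_j$ for some $j$. On the fiber, its indicator does not depend on $z_j^a$, so its alternating sum over the corners is zero. The same is trivially true for a leaf containing no corner. Hence the alternating sum of $f$ is zero.

The alternating sum of $\theta$ is $\kappa\prod_j(z_j^0-z_j^1)$, which has magnitude at least $|\kappa|$. So the sum of $(f-\theta)^2$ over the corners is at least $2^{-d}\kappa^2$. Each corner is uniform on $\Phi$, and taking expectations finishes the proof. ∎

By Jensen's inequality, the same bound holds on a disjoint union of fibers, with $\beta$ the overall unresolved fraction. The vector $a$ may differ from fiber to fiber.

Throughout what follows, a claimed implication is vacuous when its size threshold is below $1$. By enlarging $C_d$, we may therefore ignore values of $k$ bounded in terms of $d$.

### 7.5. Proofs of Theorems 3.1(b) and 4.1(b)

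Put $M=(1+\log_2k)^d$. Let $h$ be the least integer with $2^h\ge2d(2M)^{2^d}$, and set
$$m=\big\lfloor h^{-1}\log_2(k/M)\big\rfloor-d.$$
We may assume $m\ge1$. Then
$$2^h\le\mathsf L(k),\qquad M2^{h(m+d)}\le k,\qquad2^{hm}\ge k/\mathsf L(k).$$
Let $V$ be the set of nonnegative integer vectors $v$ with $|v|=m$. It has at most $M$ elements.

**Claim.** *Let $L\ge h(m+1)$. Suppose $\theta$ on $[2^L]^d$ has interaction $\kappa$ on every $hv$-fiber, for every $v\in V$. Then*
$$2(2L)^dk_t(f)<2^{h(m\Gamma_{d,t}-d)}\quad\Longrightarrow\quad\operatorname{err}(f,\theta)\ge\kappa^2/\mathsf L(k).$$

By Lemma 7.2, $f$ lies in the space of a dyadic $t$-forest of size $K\le(2L)^dk_t(f)$. Its leaves with $|c|>\log_22K$ together cover at most half of the lattice. Let $x$ lie in none of them.

Suppose $x$ were $hv$-resolved for every $v\in V$. For any $\alpha\in\Delta$, choose $v\in V$ with $v_j\ge\lfloor m\alpha_j\rfloor$ for all $j$. Some tree has $c(x)\ge hv$, and so
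$$\alpha\le\frac{c(x)/h+\mathbf 1}{m}.$$
The vectors on the right, one for each tree, would dominate $\Delta$. This gives $m\Gamma_{d,t}\le d+h^{-1}\log_22K$, contrary to the hypothesis.

Consequently, for some $v\in V$, a fraction at least $1/(2M)$ of the lattice is not $hv$-resolved. Lemma 7.4 and the choice of $h$ prove the claim.

**Proof of Theorem 3.1(b).** Take $L=h(m+1)$, so that $2^L\le k$. Define
$$\theta=\kappa\sum_{v\in V}\prod_{j=1}^dz_j^{hv},\qquad\kappa=\frac1{M2^{dh}}.$$
This array takes values in $[0,1]$. Each summand is constant on the $2^{h(m+d)}$ dyadic rectangles of depth $h(v+\mathbf 1)$, so $k_{\rm sum}(\theta)\le k$.

If $v'_j\ne v_j$, the summand for $v'$ does not depend on $z_j^{hv}$. Thus $\theta$ has interaction $\kappa$ on every $hv$-fiber. Apply the claim and then Lemma 7.3. ∎

**Proof of Theorem 4.1(b).** Restrict to $[2^L]^d$, where $n/2<2^L\le n$. This retains a fraction at least $2^{-d}$ of the lattice, and $L\ge h(m+1)$.

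On an $hv$-fiber, $x_j$ equals a constant plus $2^{L-hv_j-h}z_j^{hv}$. So $\theta^\times$ has interaction
$$\kappa=(2^L/n)^d\,2^{-h(m+d)}\ge2^{-d}/k.$$
Apply the claim. ∎

### 7.6. Two lemmas for partitions

Divide the coordinates into $b$ groups, possibly with some left over. Let $X$ be a random point whose restrictions to the groups and to the leftover coordinates are independent. For each group, specify a property called *success*, depending only on that group's entries of $X$ and of $c(X)$.

**Lemma 7.5.** *Suppose that, for each group, every dyadic tree on that group alone succeeds with probability at most $\rho\le1$. Then, for $0\le\eta\le1$, a dyadic tree on all coordinates succeeds in at least $\eta b$ groups with probability at most $2^b\rho^{\eta b}$.*

*Proof.* Fix a set $J$ of groups. For $i\in J$ and a dyadic rectangle $Q$ in group $i$, let $g_i(Q)$ be the maximum, over dyadic trees on $Q$, of $\mathbb P(X_i\in Q,\ \text{success})$. For the other groups and the leftover coordinates, let $g_i(Q)=\mathbb P(X_i\in Q)$.

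If $Q$ is halved into $Q'$ and $Q''$, then $g_i(Q)\ge g_i(Q')+g_i(Q'')$. The product $\prod_ig_i$ inherits this inequality.

The probability of landing in a given leaf and succeeding throughout $J$ is at most the value of this product at the leaf. Summing over leaves gives at most its value at the root, which is at most $\rho^{|J|}$. Take a union bound over $J$. ∎

From now on, $h$ is the least integer with $2^h\ge2d\,2^{2^d}$, and
$$A=\lfloor\log_2k\rfloor-dh,\qquad L=A+h.$$
We may assume $A\ge1$. Note that $2^L\le k$.

**Lemma 7.6.** *Take a partition of $[2^L]^d$ into dyadic rectangles. Let $a(x)$ be the depth of the block containing $x$, and assume $|a(x)|\le A$ for all $x$. Let $E$ be a set of density $\pi>0$ that contains the $a(x)$-fiber of each of its points $x$. Suppose that, for $X$ uniform on $E$, every dyadic tree satisfies*
$$\mathbb P\big(c(X)\ge a(X),\ |c(X)|\le\Lambda\big)\le\frac1{4t}.\tag{2}$$
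*Then for every $n\ge k$ there is a $[0,1]$-valued $\theta$ on $L_{d,n}$ with $k_{\rm all}(\theta)\le k$ such that*
$$k_t(f)\le\frac{\pi2^\Lambda}{4(2L)^d}\quad\Longrightarrow\quad\operatorname{err}(f,\theta)\ge c_d\pi.$$

*Proof.* By Lemma 7.3 we may work on $[2^L]^d$. Put $\theta(x)=2^{-dh}\prod_jz_j^{a(x)}(x)$. The partition has at most $2^A$ blocks, and each splits into $2^{dh}$ rectangles on which $\theta$ is constant. So $k_{\rm all}(\theta)\le k$.

If $f$ satisfies the size bound, Lemma 7.2 places it in the space of a dyadic $t$-forest of size at most $\pi2^\Lambda/4$. The leaves with $|c|>\Lambda$ cover at most a quarter of $E$. By (2), the other leaves $a(x)$-resolve at most a quarter of the points $x\in E$.

At least half of $E$ is therefore unresolved. Each fiber lies inside its block, so $E$ is a disjoint union of fibers. Apply Lemma 7.4. ∎

### 7.7. Proof of Theorem 5.1

**The partition.** Fix an integer $u\ge1$. For each $r\ge0$, we assign to a triple of sufficiently long binary strings a depth vector $a$ and a status, *live* or *dead*. Indices are taken modulo $3$.

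At order $0$, every point is live and $a=(u,u,u)$.

At order $r\ge1$, put $s=2^ru$. Call the $s$th bit $\xi_j$ of string $j$ its *label*.

- If the three labels agree, the point is dead and $a=(s,s,s)$.
- Otherwise there is exactly one $i$ with $(\xi_{i+1},\xi_{i+2})=(1,0)$, called the *type*. Delete the first $s$ bits of strings $i+1$ and $i+2$, leave string $i$ intact, and apply the rule of order $r-1$. Keep the resulting status, and add $s$ to entries $i+1$ and $i+2$ of the resulting depth vector.

Having type $i$ depends only on the deleted bits. By induction, the first $a_j$ bits of the strings determine both $a$ and the status. The rule therefore defines a partition into dyadic rectangles. Induction also gives:

1. $|a|\le(2^{r+2}-1)u$, with equality at live points.
2. Every entry of $a$ is at most $(2^{r+1}-1)u$. In particular, a point of type $i$ has $a_i\le s-u$.
3. The live points have density $(3/4)^r$.

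Call a point $x$ *tight* for a dyadic tree if it is live and $a_j(x)\le c_j(x)<a_j(x)+u$ for $j=1,2,3$.

**Lemma 7.7.** *Let $Q$ be a dyadic rectangle whose depth has at most one nonzero entry. For any dyadic tree on $Q$, a uniform point of $Q$ is tight at order $r$ with probability at most $2^{-r}$.*

*Proof.* The case $r=0$ is trivial. Let $r\ge1$. A leaf at which no label is fixed contains no tight point. So it suffices to bound the conditional probability at a first node $Q'$ where some label is fixed. Say it is the label of string $i$. There are two cases.

- $Q'=Q$. Then the other two strings have depth zero.
- $Q'\ne Q$. Then string $i$ has depth exactly $s$, and the other two have depth less than $s$.

In both cases, no point of type $i$ in $Q'$ can be tight, since it has $c_i\ge s\ge a_i+u$.

The value of $\xi_i$ is compatible with exactly one of the other two types, say $l$. Let $l'$ be the remaining index. Type $l$ requires a specified value of the unread label $\xi_{l'}$, so it has conditional probability $1/2$.

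Condition further on the first $s$ bits of string $l'$, with that label value. Delete the first $s$ bits of strings $i$ and $l'$. The restricted tree is a dyadic tree for the problem of order $r-1$, and tight points remain tight.

At the root of this restricted tree, only string $i$ can have positive depth in the first case, and only string $l$ in the second. The induction hypothesis applies and gives the bound $\frac12\cdot2^{-(r-1)}$. ∎

**Completing the proof.** Let $\varepsilon=2^{-12}t^{-2/b}$. Choose $r$ with
$$64\,t^{2/b}\le2^r<128\,t^{2/b},\qquad\text{and put}\qquad u=\Big\lfloor\frac{A}{b(2^{r+2}-1)}\Big\rfloor.$$
Then
$$bu/8\ge\varepsilon A-b.\tag{3}$$

If $u=0$, then $\varepsilon A\le b$. The theorem follows from Lemma 7.6 with $a\equiv(A,0,\dots,0)$, $E$ the whole lattice and $\Lambda=A-1$.

Assume $u\ge1$. Take the product of $b$ copies of the partition of order $r$, on disjoint triples of coordinates. Give any leftover coordinate depth zero.

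To make the total depth exact, let $e=A-b(2^{r+2}-1)u$. In the first triple, apply the rule after skipping the first $e$ bits of string $1$, and add $e$ to $a_1$. Conditioning on those bits shows that the bound $2^{-r}$ still holds for any tree on this triple. Now $|a|\le A$ everywhere.

Let $E$ be the set where all $b$ triples are live. It is a union of blocks, and $|a|=A$ on it. Its density satisfies
$$\pi=(3/4)^{rb}\ge2^{-rb/2}.$$
The choice of $r$ gives $\pi\ge c_d/t$. Since $u\ge1$ implies $2^r\le A$, we also have $\pi\ge1/\mathsf L(k)$.

Under the uniform law on $E$, the triples are independent. By Lemma 7.7, a tree on one triple is tight with probability at most $2^{-r}/(3/4)^r=(2/3)^r$.

Set $\Lambda=A+bu/8$. If $x\in E$ has $c(x)\ge a(x)$ and $|c(x)|\le\Lambda$, then at most $b/8$ triples contain a coordinate with $c_j\ge a_j+u$. So at least $7b/8$ triples are tight. By Lemma 7.5 and the inequality $(2/3)^{7/8}\le2^{-1/2}$, this event has probability at most
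$$2^b(2/3)^{7rb/8}\le2^b2^{-rb/2}\le\frac{4^{-b}}t.$$
Thus (2) holds. By (3), $2^\Lambda\ge c_dk^{1+\varepsilon}$, and Lemma 7.6 finishes the proof. ∎

### 7.8. Proof of Theorem 5.2

**The partition.** Form $b$ groups of $p^2$ coordinates. Arrange each group as $p$ columns of $p$ *cells*, and give leftover coordinates depth zero. Put
$$g=\lceil\log_2(p^{p-1}+2)\rceil,\qquad u=\lfloor A/(3pb)\rfloor-g.$$
We may assume $u\ge h$.

Bits $u+1,\dots,u+g$ of a cell form its *label*. One code means *blank* and one means *mark*. Another $p^{p-1}$ codes are *pointers*, each naming one cell in every other column. Any remaining codes have no meaning.

A column *qualifies* if it consists of $p-1$ blanks and one pointer, and all cells named by that pointer are marks. At most one column qualifies, since a qualifying column contains no mark. If one does, the group is *accepted*. Its *witness* consists of that column and the $p-1$ named cells.

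Scan the groups in order, stopping at the first that is not accepted. Give depth $u+g$ to the witness cells of each accepted group scanned, and to all cells of the first unaccepted group. Give every other cell depth zero.

The labels of a witness force acceptance with that same witness. Hence this rule defines a partition into dyadic rectangles. Since $p\le b$,
$$|a|\le\big((2p-1)b+p^2\big)(u+g)\le A.$$

Let $E$ be the set where every group is accepted and every cell outside its witness is blank. Then $\pi\ge2^{-gd}\ge c_d$. Moving within a fiber changes no label, because $h\le u$, so $E$ is a union of fibers.

Under the uniform law on $E$, the groups are independent. Within a group, each column has exactly one nonblank cell. These positions are independent and uniform, and the qualifying column is uniform and independent of them.

**One group.** Say that a tree *opens* cell $j$ if $c_j>u$. Declare success if it opens the pointer and opens at most $p^2/64$ cells in all. We claim that success has probability at most $1/16$.

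Fix all bits outside the labels. The tree then becomes an adaptive procedure for opening cells, and we may reveal the whole label at each opening. Run this procedure for at most $p^2/64$ openings on the modified input in which the pointer is replaced by a mark.

The original and modified runs agree until the pointer cell is opened. The modified input is independent of the qualifying column. So the success probability is at most $1/p$ times the expected number of marks found in the modified run.

An opening in a column with at most $p/2$ earlier openings finds a mark with conditional probability at most $2/p$. Such openings contribute at most $p/32$ in expectation. At most $p/32$ columns receive more than $p/2$ openings, and each contains one mark. The expected number of marks found is therefore at most $p/16$, which proves the claim.

**All groups.** Set $\Lambda=bp^2u/128$. If $x\in E$ has $c(x)\ge a(x)$, then every pointer is opened. If also $|c(x)|\le\Lambda$, then at most $b/2$ groups have more than $p^2/64$ opened cells. So at least $b/2$ groups succeed. By Lemma 7.5, this has probability at most
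$$2^b16^{-b/2}=2^{-b}\le\frac1{4t}.$$
Finally, $\Lambda\ge(p/384)\log_2k-C_d$. Apply Lemma 7.6. ∎

### 7.9. Proof of Proposition 5.3

We may assume $m\le\lceil\log3k\rceil$, since at that value $k^{(d-2)/m}$ is already at most $C_d$. The endpoints of the rectangles divide each axis into at most $2k$ intervals. Treating these as single sites, embed each axis in $[q^m]$, where $q=\lceil(2k)^{1/m}\rceil$.

Every interval is a disjoint union of at most $2qm$ $q$-adic intervals of levels $1,\dots,m$. Split each rectangle accordingly in its first $d-2$ coordinates. This gives at most $k(2qm)^{d-2}$ disjoint pieces. Group them by their vector of levels, into at most $m^{d-2}$ classes.

Within a class, the projections onto the first $d-2$ coordinates are cells of one grid. Cutting these coordinates in order isolates the occupied cells, using at most $2(d-2)$ cuts per piece.

Above each occupied cell, the pieces form a family of disjoint planar rectangles. For any $k'$ disjoint planar rectangles, there is a tree with $O(k')$ leaves in which each rectangle is a union of leaves (Paterson and Yao, 1992; Berman, DasGupta and Muthukrishnan, 2002).

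So each class needs only one tree, and the total size is at most $C_dk(2qm)^{d-2}\le k^{1+(d-2)/m}\mathsf L(k)$. ∎

## References

- Akutsu, T., Melkman, A. A. and Takasu, A. (2023). On the trade-off between the number of nodes and the number of trees in a random forest. arXiv:2312.11540.
- Ambainis, A., Balodis, K., Belovs, A., Lee, T., Santha, M. and Smotrovs, J. (2016). Separations in query complexity based on pointer functions. *Proc. STOC*.
- Bentley, J. L. (1980). Multidimensional divide-and-conquer. *Comm. ACM* 23.
- Berman, P., DasGupta, B. and Muthukrishnan, S. (2002). Exact size of binary space partitionings and improved rectangle tiling algorithms. *SIAM J. Discrete Math.* 15.
- Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* 49. arXiv:1911.11562.
- Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* 25.
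- Fang, B., Guntuboyina, A. and Sen, B. (2021). Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Ann. Statist.* 49.
- Göös, M., Pitassi, T. and Watson, T. (2015). Deterministic communication vs. partition number. *Proc. FOCS*.
- Griebel, M., Schneider, M. and Zenger, C. (1992). A combination technique for the solution of sparse grid problems. In *Iterative Methods in Linear Algebra*.
- Hershberger, J., Suri, S. and Tóth, C. D. (2005). Binary space partitions of orthogonal subdivisions. *SIAM J. Comput.* 34.
- Komusiewicz, C., Kunz, P., Sommer, F. and Sorge, M. (2023). On computing optimal tree ensembles. arXiv:2306.04423.
- Nisan, N., Rudich, S. and Saks, M. (1999). Products and help bits in decision trees. *SIAM J. Comput.* 28.
- Paterson, M. S. and Yao, F. F. (1992). Optimal binary space partitions for orthogonal objects. *J. Algorithms* 13.
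- Tan, Y. S., Agarwal, A. and Yu, B. (2021). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. arXiv:2110.09626.
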